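\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diagm}{diagm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Eigenvalue Tests for the Distance to Uncontrollability\\ Need Quadratic Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

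\begin{document}
\maketitle

\begin{abstract}
By a theorem of Byers, a Hurwitz stable $n\times n$ matrix is within distance $\delta$ of instability exactly when a certain $2n\times 2n$ matrix has a pure imaginary eigenvalue. We prove that the distance to uncontrollability has no such test of linear size. For complex systems with $n$ states, a test matrix whose entries are rational in $\delta$ and in the real and imaginary parts of the data must have size at least $(n-1)^2$. This holds even for a single input, and even if the test may fail on a set of measure zero. With the same allowance, size $2n^2$ suffices. For real systems the lower bound is $(n^2-1)/2$. Both lower bounds extend to deterministic adaptive procedures with a bounded number of steps, if one counts the total size of their eigenvalue problems plus twice the number of their sign tests. They follow from a principle valid for every semialgebraic nearness problem in the Frobenius norm, which also shows that the size of Byers's test is optimal.
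\end{abstract}

\tableofcontents

\section{Introduction}

Every matrix nearness problem comes with a yes-or-no question: Given a matrix $A$, a closed set $\E$ and a level $\delta>0$, is the distance $d(A,\E)$ at most $\delta$? A local optimization method can answer yes, by exhibiting a nearby element of $\E$, but it cannot answer no. For some problems, one eigenvalue computation provides both answers. How large must that eigenvalue problem be?

The model example is the distance to instability. If $A\in\C^{n\times n}$ is Hurwitz stable and $\E$ is the set of matrices with an eigenvalue in the closed right half-plane, \citet{Byers} proved that $d(A,\E)\le\delta$ if and only if the Hamiltonian matrix
\begin{equation}\label{eq:byers}
\begin{bmatrix} A & -\delta I\\ \delta I & -A^*\end{bmatrix}\in\C^{2n\times 2n}
\end{equation}
has a pure imaginary eigenvalue.

A close relative is the distance to uncontrollability of a pair $A\in\C^{n\times n}$, $B\in\C^{n\times m}$. Let $\E_{\mathrm{unc}}$ be the closed set of matrices $[\,X\ \ Y\,]\in\C^{n\times(n+m)}$ such that $[\,X-zI\ \ Y\,]$ has rank less than $n$ for some $z\in\C$. By a theorem of \citet{Eising}, in both the spectral and the Frobenius norm,
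\begin{equation}\label{eq:eising}
\tau(A,B):=d\big([\,A\ \ B\,],\E_{\mathrm{unc}}\big)=\min_{z\in\C}\sigma_n\big([\,A-zI\ \ B\,]\big).
\end{equation}
The established global methods for \eqref{eq:eising} are much heavier than \eqref{eq:byers}.
\begin{itemize}
\item \citet{Gu} compares $\tau(A,B)$ with $\delta$, up to a tolerance chosen by the user, by means of an eigenvalue problem of size $2n^2$.
\item \citet{BLO} use Gu's test to compute $\tau(A,B)$ to any accuracy. They also prove a quadratic upper bound on the number of components of the sublevel sets in \eqref{eq:eising}.
\item \citet{GMOXZ} lower the average work to $O(n^4)$ by shift-and-invert iterations, but their matrix still has size $2n^2$.
\item \citet{Mitchell} replaces the large problem by many problems of size $2n$, whose number is determined by an adaptive interpolation.
\end{itemize}
Reviewing these methods, \citet[Section~8.1]{NP} point out that no counterpart of \eqref{eq:byers} is known for \eqref{eq:eising}. We show that none of comparable size exists, and we determine the least possible size up to a constant factor. We are not aware of an earlier lower bound on the size of such a test.

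We allow far more general matrices than \eqref{eq:byers}.

\begin{definition}\label{def:test}
Let $\E$ be a nonempty closed set of matrices, and let $\mathcal O$ be an open subset of a real vector space $\W$ of matrices of the same shape. An \emph{eigenvalue test of size $N$} on $\mathcal O$ is a complex $N\times N$ matrix $H(A,\delta)$, whose entries are rational functions of $\delta$ and of the real coordinates of $A\in\W$, such that
\[
d(A,\E)\le\delta\iff H(A,\delta)\text{ has a pure imaginary eigenvalue}
\]
for Lebesgue-almost every $(A,\delta)\in\mathcal O\times(0,\infty)$.
\end{definition}

No structure is imposed on $H$, and its entries may have any degree. In the following theorem, ``real pairs'' refers only to the input; the distance is always \eqref{eq:eising}, with complex perturbations.

\begin{theorem}\label{thm:main}
Let $n\ge2$, $m\ge1$ and $h=\lfloor n/2\rfloor$. Then:
\begin{enumerate}
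\item Every eigenvalue test for $\tau$ on complex pairs has size at least $4h^2\ge(n-1)^2$;
\item Every eigenvalue test for $\tau$ on real pairs has size at least $2h(h+1)\ge(n^2-1)/2$;
\item In both cases, there is an eigenvalue test of size at most $2n^2$.
\end{enumerate}
\end{theorem}

Item 3 is an exercise in elimination, and our contribution lies in the lower bounds. They rest on two results.
\begin{itemize}
\item Theorem~\ref{thm:principle} applies to every closed semialgebraic target set. If some input has exactly $k$ nearest points, and they are affinely independent, then every test has size at least $2k$. In particular, the size of \eqref{eq:byers} cannot be lowered even by one (Example~\ref{ex:byers}).
\item Theorem~\ref{thm:universal} says that, up to a dilation, every polynomial of the appropriate shape describes a level set of the singular values of a single-input pair. This lets us prescribe the minimizers in \eqref{eq:eising} and move their values independently.
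\end{itemize}

The lower bounds also hold for adaptive procedures that solve several eigenvalue problems and that, like Gu's test, take a tolerance as part of the input (Theorem~\ref{thm:adaptive}). A similar bound holds for certifying that a given local minimizer is global, if $m\ge2$ (Corollary~\ref{cor:certificate}). All these statements concern deterministic computations in exact arithmetic with a bounded number of steps. They count sizes of eigenvalue problems and sign tests, not flops, and they do not apply when the tolerance is fixed in advance.

The closest ancestor of Theorem~\ref{thm:principle} is the theorem of \citet{Rabin} that $k$ comparisons are needed to prove that $k$ independent linear forms are simultaneously positive; see also \citet{MPR}. Our proof changes the signs of independent infinitesimals, which is the standard construction of a \emph{fan} in real algebraic geometry \citep{ABR}. The step that we add is to measure how much an eigenvalue computation can help.

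The paper is organized as follows. In Section~\ref{sec:principle} we prove the general lower bound. In Section~\ref{sec:unc} we construct the pairs to which we apply it, and we deduce items 1 and 2 of Theorem~\ref{thm:main}. Item 3 is proved in Section~\ref{sec:upper}, and Section~\ref{sec:conc} lists some open questions.

From now on, distances are measured in the Frobenius norm, and complex matrices form a real Hilbert space with $\langle X,Y\rangle=\Re\tr(X^*Y)$. For basic facts on semialgebraic sets and real closed fields, we refer to \citet{BCR}.

\section{Eigenvalue tests and the medial axis}\label{sec:principle}

The medial axis of $\E$ is the set of inputs with more than one nearest point. It has measure zero \citep[Section~1.1]{NP}. Nevertheless, we shall see that it constrains even those tests that only need to work almost everywhere.

\subsection{Spectral procedures}

\begin{definition}\label{def:procedure}
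A \emph{spectral procedure} is a finite decision tree, with leaves labelled \emph{yes} or \emph{no}, that operates on a list of real numbers. The list initially contains the input. Each internal node performs one of the following steps.
\begin{enumerate}
\item \emph{Arithmetic}: Append a real constant, or the sum, difference, product or quotient of two numbers in the list.
\item \emph{Zero test}: Branch according to whether a number in the list is zero.
\item \emph{Sign test}: Branch according to whether a number in the list is positive.
\item \emph{Eigenvalue call of size $N$}: Form a complex $N\times N$ matrix, taking the real and imaginary parts of its entries from the list. Append the real and imaginary parts of its $N$ eigenvalues, which are returned in an arbitrary order.
\end{enumerate}
A \emph{run} is an execution of the procedure on one input, with one choice of these orders. Its \emph{cost} is $D+2S$, where $D$ is the sum of the sizes of its eigenvalue calls and $S$ is the number of its sign tests. The cost of the procedure is the largest cost of a run.
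\end{definition}

Arithmetic and zero tests are free. The weight $2$ for a sign test is natural, because $\left[\begin{smallmatrix}0&1\\x&0\end{smallmatrix}\right]$ has a pure imaginary eigenvalue if and only if $x\le0$. The roots of a polynomial of degree $N$ can be obtained from its companion matrix at cost $N$. Hence, the finite eigenvalues of a regular $N\times N$ pencil cost at most $N$.

The input of our procedures is a triple $(A,\delta,\eta)$, where $\eta>0$ is a tolerance. A procedure is \emph{correct} at this input if no run divides by zero, every run answers yes when $d(A,\E)<\delta-\eta$, and every run answers no when $d(A,\E)>\delta+\eta$.

\begin{example}\label{ex:testisprocedure}
An eigenvalue test of size $N$ gives a procedure of cost $N$ that is correct almost everywhere on $\mathcal O\times(0,\infty)^2$. It evaluates $H(A,\delta)$, makes one eigenvalue call, and applies zero tests to the real parts of the eigenvalues.
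\end{example}

\subsection{Eigenvalues of matrices of power series}

We will run procedures on inputs that contain infinitesimals. Fix an integer $M\ge1$ and let $\Gamma=\mathbb Q^{M+1}$, with basis $e_0,\dots,e_M$ and the lexicographic order in which $e_0$ dominates. A \emph{Hahn series} is a formal sum $\sum_{\gamma\in\Gamma}c_\gamma t^\gamma$ whose support $\{\gamma:c_\gamma\ne0\}$ is well ordered. The least element of the support of a nonzero series is its \emph{leading exponent}.

The Hahn series with complex coefficients form an algebraically closed field $\mathbf C$ \citep{MacLane}. Those with real coefficients therefore form a real closed field $\mathbf R$, with $\mathbf C=\mathbf R[\iu]$. The sign of an element of $\mathbf R$ is the sign of its leading coefficient, and real and imaginary parts in $\mathbf C$ are taken coefficientwise.

For a subgroup $\Lambda\subseteq\Gamma$, the series supported in $\Lambda$ form subfields $\mathbf R_\Lambda$ and $\mathbf C_\Lambda$. Every character, that is, every homomorphism $\chi:\Lambda\to\C\setminus\{0\}$, defines an automorphism of $\mathbf C_\Lambda$ by
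\begin{equation}\label{eq:twist}
\varphi_\chi\Big(\sum_\gamma c_\gamma t^\gamma\Big)=\sum_\gamma\chi(\gamma)c_\gamma t^\gamma .
\end{equation}
This automorphism fixes $\C$ and preserves supports.

Eigenvalues may contain fractional powers that are absent from the matrix. Lemma~\ref{lem:call} says that each independent fractional power uses up at least two eigenvalues.

\begin{lemma}\label{lem:call}
Let $H\in\mathbf C_\Lambda^{N\times N}$. Then all the eigenvalues of $H$ lie in $\mathbf C_{\Lambda'}$, for a subgroup $\Lambda'\subseteq\Gamma$ generated by $\Lambda$ and at most $N/2$ further elements.
\end{lemma}
\begin{proof}
The characters of $\Gamma$ that are trivial on $\Lambda$ act on $\mathbf C$ by \eqref{eq:twist}. They fix $H$, and hence they permute its distinct eigenvalues. For an eigenvalue $\lambda$, let $\Lambda_\lambda$ be the group generated by $\Lambda$ and the support of $\lambda$. This group depends only on the orbit of $\lambda$.

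A character fixes $\lambda$ if and only if it is trivial on $\Lambda_\lambda$. Moreover, every character of $\Lambda_\lambda/\Lambda$ extends to $\Gamma/\Lambda$, because $\C\setminus\{0\}$ is a divisible group. Thus the orbit of $\lambda$ is in bijection with the characters of $\Lambda_\lambda/\Lambda$. An abelian group with exactly $s<\infty$ characters has order $s$. It is then generated by $r$ elements for some $r$ with $2^r\le s$, which implies $r\le s/2$. The statement follows by summing over the orbits, whose cardinalities add up to at most $N$.
\end{proof}

\subsection{A lower bound from multiple nearest points}

We also need the classic first-order expansion of a distance function, whose short proof we include.

\begin{lemma}\label{lem:expansion}
Let $\E$ be nonempty and closed, let $d_0=d(A_0,\E)>0$, and let $\mathcal X$ be the set of points of $\E$ nearest to $A_0$. Then, as $V\to0$,
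\[
d(A_0+V,\E)=d_0+\frac1{d_0}\min_{X\in\mathcal X}\langle A_0-X,V\rangle+o(\|V\|_F).
\]
\end{lemma}
\begin{proof}
For every $X$ we have $\|A_0+V-X\|_F^2=\|A_0-X\|_F^2+2\langle A_0-X,V\rangle+\|V\|_F^2$. Minimizing over $X\in\mathcal X$ gives the upper estimate. For the lower estimate, take $X\in\E$ nearest to $A_0+V$. Then $\|A_0-X\|_F\ge d_0$, and by compactness $d(X,\mathcal X)\to0$ as $V\to0$.
\end{proof}

\begin{theorem}\label{thm:principle}
Let $\E$ be a nonempty closed semialgebraic set of matrices, let $\W$ be a real vector space of matrices of the same shape, and let $A_0\in\W\setminus\E$. Suppose that the orthogonal projections onto $\W$ of the points of $\E$ nearest to $A_0$ form a set of exactly $k$ affinely independent matrices.

Consider a spectral procedure that is correct at almost every $(A,\delta,\eta)$ with $\eta>0$ in some neighbourhood of $(A_0,d(A_0,\E),0)$ in $\W\times\R^2$. Then its cost is at least $2k$.
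\end{theorem}
\begin{proof}
Suppose for a contradiction that every run has cost less than $2k$. We construct an input for which the answer is no, and then we change some signs in it in a way that the procedure cannot notice.

\emph{Step 1: Local coordinates.} Let $Y_1,\dots,Y_k$ be the projections in the statement, and set $d_0=d(A_0,\E)$. The $k$ functions
\[
v_j(A,\delta)=\frac1{d_0}\langle A_0-Y_j,A-A_0\rangle-(\delta-d_0)
\]
vanish at $(A_0,d_0)$, and their linear parts are independent because the $Y_j$ are affinely independent. Complete them to a system of affine coordinates $v=(v_1,\dots,v_M)$ on $\W\times\R$, centred at $(A_0,d_0)$. Since arithmetic is free, we may regard $(v,\eta)$ as the input.

Let $f(v)=d(A,\E)-\delta$. By Lemma~\ref{lem:expansion}, $f(v)=\min_{j\le k}v_j+o(\|v\|_2)$. The supremum of the modulus of the error over $\|v\|_2\le r$ is a semialgebraic function of $r$, and so it has a Puiseux expansion at $0$. Hence, there is a rational $\alpha>0$ such that
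\begin{equation}\label{eq:error}
\Big|f(v)-\min_{j\le k}v_j\Big|\le\|v\|_2^{1+\alpha}
\end{equation}
for all sufficiently small $v$.

Within a small ball around the origin, the inputs with $\eta>0$ at which the procedure is not correct form a semialgebraic set of measure zero. This set is contained in the zero set of a nonzero real polynomial $g(v,\eta)$.

\emph{Step 2: Infinitesimal inputs.} Because the tree is finite, the bound on the cost and the correctness of the procedure in this ball, for $\eta>0$ and $g\ne0$, are first-order statements with real coefficients. So is \eqref{eq:error}. By the Tarski--Seidenberg transfer principle \citep[Chapter~5]{BCR}, they remain true over $\mathbf R$, with eigenvalues taken in $\mathbf C$.

Put $\varepsilon=t^{e_0}$ and $\omega_j=t^{e_j}$ for $1\le j\le M$. These are positive infinitesimals, and $\varepsilon^a/\omega_j$ is infinitesimal for every rational $a>0$. For $s\in\{-1,1\}^M$, consider the input
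\[
I_s:\qquad v=\varepsilon^2(s_1\omega_1,\dots,s_M\omega_M),\qquad \eta=\varepsilon^4 .
\]
Its $M+1$ coordinates are algebraically independent over $\R$. Thus $g$ does not vanish at $I_s$, and the procedure is correct there. Both $\eta$ and the right-hand side of \eqref{eq:error} are infinitely smaller than each $\varepsilon^2\omega_j$. Therefore, every run on $I_s$ answers no if $s_1=\dots=s_k=1$, and it answers yes otherwise.

\emph{Step 3: A change of signs.} Fix a run on $I_{(1,\dots,1)}$, and write its cost as $D+2S<2k$. The input is supported in $\Lambda_0=\Z^{M+1}$. By Lemma~\ref{lem:call}, all the numbers computed in the run lie in $\mathbf R_\Lambda$, for a group $\Lambda\subseteq\Gamma$ generated by $\Lambda_0$ and at most $D/2$ further elements.

The group $\Lambda$ is free abelian of rank $M+1$. Hence, the natural map $\Lambda_0/2\Lambda_0\to\Lambda/2\Lambda$ is a linear map between two spaces of the same dimension over $\Z/2\Z$. Its cokernel has dimension at most $D/2$, and so the same is true of its kernel. It follows that the classes of $e_1,\dots,e_k$ span a subspace of $\Lambda/2\Lambda$ of dimension at least $k-D/2>S$.

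Now consider the leading exponents of the nonzero numbers whose signs are tested in the run. There are at most $S$ of them, so their span in $\Lambda/2\Lambda$ misses the class of some $e_{j_0}$ with $1\le j_0\le k$. Thus, there is a character $\chi:\Lambda\to\{-1,1\}$ that equals $1$ on all these leading exponents and satisfies $\chi(e_{j_0})=-1$.

Apply $\varphi_\chi$ to every number in the run. Since $\chi$ is real, $\varphi_\chi$ commutes with taking real and imaginary parts. Since it is a field automorphism fixing $\C$, it preserves the arithmetic steps and the outcomes of the zero tests, and it maps a list of the eigenvalues of $H$ to a list of the eigenvalues of $\varphi_\chi(H)$. By the choice of $\chi$, it also preserves the outcomes of the sign tests. We have thus obtained a run that ends at the same leaf, and so answers no. Its input is $I_s$ with $s_j=\chi(e_j)$, because $\varphi_\chi(\varepsilon^2)=\varepsilon^2$. As $s_{j_0}=-1$, this contradicts Step~2.
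\end{proof}

The constant $2$ in Theorem~\ref{thm:principle} is the best possible, as the next example shows.

\begin{example}\label{ex:byers}
Let $\E$ be the set of matrices with an eigenvalue in the closed right half-plane, and take $A_0=\diagm(-1+\iu,-1+2\iu,\dots,-1+n\iu)$. If $\Re\lambda\ge0$, then $\sigma_n(A_0-\lambda I)\ge1$, with equality only for $\lambda\in\{\iu,2\iu,\dots,n\iu\}$. At each of these points the smallest singular value is simple, so the nearest singular matrix to $A_0-\lambda I$ is unique. Hence, $A_0$ has exactly $n$ nearest points in $\E$, each obtained by adding $1$ to one diagonal entry. They are affinely independent. By Theorem~\ref{thm:principle}, every eigenvalue test on the complex Hurwitz stable matrices has size at least $2n$, and \eqref{eq:byers} attains this bound.
\end{example}

\begin{remark}
One might prefer an eigensolver that sorts its output, say by real part and then by imaginary part. The order of $N$ eigenvalues is confirmed by zero tests and by the signs of at most $N-1$ differences between consecutive ones. Adding these differences to the numbers whose signs are preserved in Step~3 gives $3D+2S\ge2k$. Hence, with such an eigensolver the cost is still at least $2k/3$.
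\end{remark}

\section{Distance to uncontrollability}\label{sec:unc}

In view of Theorem~\ref{thm:principle}, we look for a pair with many nearest uncontrollable pairs. It is not enough for \eqref{eq:eising} to have many global minimizers, because the corresponding perturbations must also be independent. We obtain both properties at once, by showing that a certain polynomial map is a submersion.

\subsection{The level polynomial}

For $\F\in\{\R,\C\}$, consider the polynomials
\[
p(z,w)=\sum_{j,l=0}^n c_{jl}z^jw^l,\qquad c_{jl}=\overline{c_{lj}}\in\F .
\]
Let $\mathcal P_n(\F)$ be the real affine space of those with $c_{nn}=1$, and let $\mathcal T_n(\F)$ be its tangent space, defined by $c_{nn}=0$. The function $z\mapsto p(z,\bar z)$ is real-valued, and it determines $p$.

The \emph{level polynomial} of a pair $(A,B)$ over $\F$, at the level $\delta>0$, is
\begin{equation}\label{eq:level}
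p_{A,B,\delta}(z,w)=\det\big((A-zI)(A^*-wI)+BB^*-\delta^2I\big)\in\mathcal P_n(\F).
\end{equation}
It vanishes at $(z,\bar z)$ exactly when $\delta$ is a singular value of $[\,A-zI\ \ B\,]$. The smallest singular value is continuous in $z$ and tends to infinity with $|z|$. Therefore,
\begin{equation}\label{eq:levelzero}
\tau(A,B)\le\delta\iff p_{A,B,\delta}(z,\bar z)=0\text{ for some }z\in\C .
\end{equation}

For a single-input pair $(A,b)$, let us write
\[
L(z)=[\,A-zI\ \ b\,],\qquad K(z,w)=L(z)L(\bar w)^*-I,\qquad \Phi(A,b)=\det K=p_{A,b,1}.
\]
By Jacobi's formula, the real derivative of $\Phi$ in the direction $\Delta\in\C^{n\times(n+1)}$ is determined by
\begin{equation}\label{eq:derivative}
D\Phi[\Delta](z,\bar z)=2\,\Re\tr\big(L(z)^*\adj K(z,\bar z)\,\Delta\big).
\end{equation}

\subsection{Perturbations of a weighted shift}

In this subsection, rows and columns are numbered from $0$. Our base point is the pair
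\[
J=\begin{bmatrix}0&\sqrt1\\&0&\sqrt2\\&&\ddots&\ddots\\&&&0&\sqrt{n-1}\\&&&&0\end{bmatrix},\qquad
b_0=\begin{bmatrix}0\\0\\\vdots\\0\\\sqrt n\end{bmatrix},
\]
a truncation of the annihilation operator of the harmonic oscillator. It satisfies the identity $JJ^*+b_0b_0^*-I=J^*J$. Consequently, at this pair,
\begin{equation}\label{eq:base}
K(z,w)=(wI-J^T)(zI-J),\qquad \Phi(J,b_0)=z^nw^n .
\end{equation}

\begin{lemma}\label{lem:basis}
At the pair $(J,b_0)$, the $n(n+1)$ entries of $L(\bar w)^*\adj K(z,w)$ have real coefficients. They form a basis of the polynomials of degree at most $n-1$ in $z$ and at most $n$ in $w$.
\end{lemma}
\begin{proof}
We have $\adj(zI-J)=\sum_{r=0}^{n-1}z^{n-1-r}J^r$. Its $(j,a)$ entry is $z^{n-1-a+j}\sqrt{a!/j!}$ for $a\ge j$, and zero otherwise. By \eqref{eq:base}, $\adj K=\adj(zI-J)\adj(wI-J)^T$. Setting $c_r=(n-1-r)!$, we obtain for $0\le j,l\le n-1$
\[
G_{jl}:=\sqrt{j!\,l!}\,(\adj K)_{jl}=z^jw^l\sum_{r=0}^{n-1-\max(j,l)}c_r(zw)^r .
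\]
These polynomials have degree at most $n-1$ in each variable. The $(n+1)\times n$ matrix $L(\bar w)^*$ has $\sqrt j$ in position $(j,j-1)$, $-w$ in position $(j,j)$, and zeros elsewhere. Hence, with $G_{-1,l}=G_{nl}=0$,
\[
Q_{jl}:=\sqrt{j!\,l!}\,\big(L(\bar w)^*\adj K\big)_{jl}=jG_{j-1,l}-wG_{jl},\qquad 0\le j\le n,\quad 0\le l\le n-1 .
\]
The $Q_{jl}$ belong to the space in the statement, which has dimension $n(n+1)$. It remains to prove that they are linearly independent.

In every monomial of $Q_{jl}$, the exponent of $w$ exceeds that of $z$ by $q=l-j+1$. We can therefore treat each value of $q$ separately. For $j\ge1$, the term of lowest degree in $Q_{jl}$ is $jc_0z^{j-1}w^l$. Thus, for fixed $q$, the polynomials with $j\ge1$ are independent. This settles the case $q\le0$, in which $j=0$ does not occur.

Now let $1\le q\le n$ and $\nu=n-q$, so that $0\le j\le\nu$ and $l=j+q-1\ge j$. Then $Q_{jl}=w^qf_j(zw)$, where
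\[
f_j(s)=(js^{j-1}-s^j)\sum_{r=0}^{\nu-j}c_rs^r .
\]
We must show that $f_0$ is not in the span of $f_1,\dots,f_\nu$. All the coefficients of $f_0$ are negative. For $j\ge1$, the lowest coefficient of $f_j$, that of $s^{j-1}$, is positive, and all the subsequent ones are negative. Indeed, the coefficient of $s^\nu$ is $-c_{\nu-j}$, and for $1\le r\le\nu-j$ that of $s^{j-1+r}$ is
\[
jc_r-c_{r-1}=-(n-j-r)c_r<0 .
\]
Define a linear functional $\mu$ on the polynomials of degree at most $\nu$ as follows. Set $\mu(s^\nu)=1$, and for $j=\nu,\nu-1,\dots,1$ determine $\mu(s^{j-1})$ from the equation $\mu(f_j)=0$. By the sign pattern just described, all the values $\mu(s^a)$ are positive. Hence $\mu(f_0)<0$, whereas $\mu$ annihilates $f_1,\dots,f_\nu$.
\end{proof}

\begin{example}
For $n=2$, the matrices in the proof are
\[
G=\adj K=\begin{bmatrix}1+zw&w\\z&zw\end{bmatrix},\qquad
Q=\begin{bmatrix}-w-zw^2&-w^2\\1&w-zw^2\\2z&2zw\end{bmatrix}.
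\]
The six entries of $Q$ span the same space as $1,z,w,zw,w^2,zw^2$.
\end{example}

Every element of $\mathcal P_n(\F)$ can be brought arbitrarily close to $z^nw^n$ by a dilation of the variables. This turns the local information in Lemma~\ref{lem:basis} into a statement about all of $\mathcal P_n(\F)$.

\begin{theorem}\label{thm:universal}
Let $\F\in\{\R,\C\}$. Then:
\begin{enumerate}
\item The image under $\Phi$ of the single-input pairs over $\F$ contains a neighbourhood of $z^nw^n$ in $\mathcal P_n(\F)$;
\item For every $p\in\mathcal P_n(\F)$ and every sufficiently small $\rho>0$, there is a pair $(A,b)$ over $\F$ such that
\[
\Phi(A,b)=\rho^{2n}p(z/\rho,w/\rho),
\]
and such that $D\Phi:\C^{n\times(n+1)}\to\mathcal T_n(\C)$ is surjective at $(A,b)$.
\end{enumerate}
\end{theorem}
\begin{proof}
On $w=\bar z$, an element $\sum c_{jl}z^jw^l$ of $\mathcal T_n(\F)$ equals $2\,\Re\, u(z,\bar z)$, where
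\[
u(z,w)=\sum_{j<l}c_{jl}z^jw^l+\frac12\sum_{j<n}c_{jj}z^jw^j .
\]
The polynomial $u$ has coefficients in $\F$, degree at most $n-1$ in $z$, and degree at most $n$ in $w$. By \eqref{eq:derivative} and Lemma~\ref{lem:basis}, the derivative of $\Phi$ at $(J,b_0)$ therefore maps $\F^{n\times(n+1)}$ onto $\mathcal T_n(\F)$, for both choices of $\F$.

Let $\mathcal U$ be an open set of complex pairs that contains $(J,b_0)$ and on which $D\Phi$ remains surjective onto $\mathcal T_n(\C)$. By the implicit function theorem, the image of the pairs over $\F$ in $\mathcal U$ contains a neighbourhood of $z^nw^n$ in $\mathcal P_n(\F)$. This proves item 1. Item 2 follows because $\rho^{2n}p(z/\rho,w/\rho)\to z^nw^n$ as $\rho\to0$.
\end{proof}

\subsection{Independent nearest uncontrollable pairs}

We now choose a polynomial whose zeros are the intersections of $h$ concentric circles with $h$ lines through their centre.

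\begin{proposition}\label{prop:example}
Let $n\ge2$, $m\ge1$ and $h=\lfloor n/2\rfloor$. There is a real controllable pair $(A,B)$, with $B\in\R^{n\times m}$, that has exactly $2h^2$ nearest points in $\E_{\mathrm{unc}}$. These points are affinely independent over $\R$, and their real parts form a set of exactly $h(h+1)$ affinely independent matrices.
\end{proposition}
\begin{proof}
Let
\[
p(z,w)=(1+zw)^{n-2h}\Big(\prod_{a=1}^h(zw-a^2)^2-(z^h-w^h)^2\Big)\in\mathcal P_n(\R).
\]
Since $-(z^h-\bar z^h)^2=4(\Im z^h)^2$, we have $p(z,\bar z)\ge0$. Equality holds exactly on the set
\[
Z=\{ae^{\iu\pi l/h}:1\le a\le h,\ 0\le l<2h\},
\]
which has $2h^2$ points.

We first observe that every real function on $Z$ is the restriction of an element of $\mathcal T_n(\C)$. Indeed, fix $\zeta\in Z$ and let $a=|\zeta|$. There is a real trigonometric polynomial $\sum_{|q|\le h}\beta_qe^{\iu q\theta}$ that equals $1$ at the argument of $\zeta$ and vanishes at the other $2h-1$ angles $\pi l/h$. Then
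\[
\Big(\beta_0+\sum_{q=1}^h a^{-q}(\beta_qz^q+\overline{\beta_q}\,w^q)\Big)\prod_{\substack{1\le a'\le h\\ a'\ne a}}\frac{zw-a'^2}{a^2-a'^2}
\]
has degree at most $2h-1<n$ in each variable. On $w=\bar z$, it equals $1$ at $\zeta$ and vanishes on the rest of $Z$. The same interpolation property clearly holds for every dilation $\rho Z$.

Take $\rho$ and a real pair $(A,b)$ as in item 2 of Theorem~\ref{thm:universal}. The Hermitian matrix $K(z,\bar z)$ is nonsingular on the connected set $\C\setminus\rho Z$, and it is positive definite for large $|z|$. Hence, it is positive definite on $\C\setminus\rho Z$, and it is singular and positive semidefinite on $\rho Z$. In other words, $\tau(A,b)=1$, and the set of minimizers in \eqref{eq:eising} is $\rho Z$.

Let $\zeta\in\rho Z$. If $\adj K(\zeta,\bar\zeta)$ were zero, then by \eqref{eq:derivative} every polynomial in the range of $D\Phi$ would vanish at $(\zeta,\bar\zeta)$, contradicting surjectivity. Therefore, the singular value $\sigma_n(L(\zeta))=1$ is simple. Let $u_\zeta$ and $v_\zeta=L(\zeta)^*u_\zeta$ be its unit left and right singular vectors. Then $\adj K(\zeta,\bar\zeta)=\kappa_\zeta u_\zeta u_\zeta^*$ with $\kappa_\zeta>0$, and \eqref{eq:derivative} becomes
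\[
D\Phi[\Delta](\zeta,\bar\zeta)=2\kappa_\zeta\langle u_\zeta v_\zeta^*,\Delta\rangle .
\]
By surjectivity and interpolation, the $2h^2$ left-hand sides can be given arbitrary real values. Thus, the matrices $u_\zeta v_\zeta^*$ are linearly independent over $\R$.

Set $B=[\,b\ \ 0\,]\in\R^{n\times m}$, and pad each $v_\zeta$ with zeros. This changes none of the singular values above. Suppose that $[\,A\ \ B\,]-\Delta$ is a nearest point of $\E_{\mathrm{unc}}$. Then $\|\Delta\|_F=1$, and $[\,A-zI\ \ B\,]-\Delta$ is rank deficient for some $z$. By the Schmidt--Eckart--Young--Mirsky Theorem, $z=\zeta\in\rho Z$ and, since the singular value is simple, $\Delta=u_\zeta v_\zeta^*$. Conversely, each of these perturbations gives a nearest point. Hence, the nearest points are exactly the $2h^2$ affinely independent matrices
\[
X_\zeta=[\,A\ \ B\,]-u_\zeta v_\zeta^*,\qquad \zeta\in\rho Z .
\]

Finally, $(A,B)$ is real, so $X_{\bar\zeta}=\overline{X_\zeta}$ and $\Re X_\zeta=(X_\zeta+X_{\bar\zeta})/2$. Conjugation has $h(h+1)$ orbits on $\rho Z$, and the averages of affinely independent points over disjoint subsets are affinely independent.
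\end{proof}

\subsection{The lower bounds}

\begin{theorem}\label{thm:adaptive}
Let $n\ge2$, $m\ge1$ and $h=\lfloor n/2\rfloor$. Consider a spectral procedure for the distance to uncontrollability that is correct at almost every $(A,B,\delta,\eta)\in\F^{n\times n}\times\F^{n\times m}\times(0,\infty)^2$. Its cost is at least $4h^2$ if $\F=\C$, and at least $2h(h+1)$ if $\F=\R$.
\end{theorem}
\begin{proof}
The set $\E_{\mathrm{unc}}$ is closed and semialgebraic. Apply Theorem~\ref{thm:principle}, with $\W=\F^{n\times(n+m)}$, to the pair in Proposition~\ref{prop:example}.
\end{proof}

Together with Example~\ref{ex:testisprocedure}, this proves items 1 and 2 of Theorem~\ref{thm:main}. It also shows that splitting the work does not avoid the obstruction. A procedure as in Theorem~\ref{thm:adaptive} that works in rounds, each with one eigenvalue call of size $O(n)$ and $O(n)$ sign tests, needs $\Omega(n)$ rounds in the worst case.

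In practice, one often has a local minimizer of \eqref{eq:eising} in hand and only wants to know whether it is global. With at least two inputs, this information does not help much.

\begin{corollary}\label{cor:certificate}
Let $n\ge3$ and $m\ge2$. Suppose that a spectral procedure, given any complex pair and any strict local minimizer $\lambda$ of the function in \eqref{eq:eising}, decides in every run whether $\lambda$ is a global minimizer. Then its cost is at least $(n-2)^2$.
\end{corollary}
\begin{proof}
Given a pair $(A,B)$ with $n-1$ states and $m-1$ inputs, and given $\delta>0$, form
\[
\lambda=1+\delta+\|A\|_F^2,\qquad A'=\begin{bmatrix}A&0\\0&\lambda\end{bmatrix},\qquad B'=\begin{bmatrix}B&0\\0&\delta\end{bmatrix}.
\]
Then
\[
\sigma_n\big([\,A'-zI\ \ B'\,]\big)=\min\Big\{\sigma_{n-1}\big([\,A-zI\ \ B\,]\big),\ \sqrt{|\lambda-z|^2+\delta^2}\Big\}.
\]
At $z=\lambda$ the first term is at least $\lambda-\|A\|_2>\delta$. Thus $\lambda$ is a strict local minimizer with value $\delta$, and it fails to be global exactly when $\tau(A,B)<\delta$. This reduction uses only arithmetic, so the claim follows from Theorem~\ref{thm:adaptive} with $n-1$ states.
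\end{proof}

\section{Tests of quadratic size}\label{sec:upper}

To see that the lower bounds have the right order, we search for horizontal tangents to the level curve. This is the limiting form of the search for short horizontal chords in \citet{Gu}.

For $p\in\mathcal P_n(\C)$, write $\hat p(x,y)=p(x+\iu y,x-\iu y)$. This polynomial has real coefficients, and it is monic of degree $2n$ in $x$.

\begin{lemma}\label{lem:resultant}
Let $p\in\mathcal P_n(\C)$, and let $r\in\R[x,y]$ be either $\hat p$ or its square-free part, normalized to be monic in $x$. Let $R(y)$ be the resultant of $r$ and $\partial_xr$ with respect to $x$. Then:
\begin{enumerate}
\item $\deg R\le2n^2$;
\item If $\hat p$ has a real zero, then $r$ and $\partial_xr$ have a common real zero.
\end{enumerate}
\end{lemma}
\begin{proof}
There is $c>0$ such that $p(z,w)\ne0$ whenever $|z|>c$ and $|w|>c$, because the term $z^nw^n$ then dominates.
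\begin{enumerate}
\item For large $|y|$, the roots of $r(\cdot,y)$ split into two clusters, lying within distance $c$ of $\iu y$ and of $-\iu y$. Up to sign, $R(y)$ is the product of their differences over all ordered pairs of distinct indices. Differences within a cluster are bounded. The others are $O(|y|)$, and since there are at most $2n$ roots, there are at most $2n^2$ of them.
\item The real zeros of $r$ are those of $\hat p$, and they form a compact set. At a zero with maximal $y$, the implicit function theorem forces $\partial_xr=0$.\qedhere
\end{enumerate}
\end{proof}

\begin{theorem}\label{thm:upper}
Let $n\ge2$, $m\ge1$ and $\F\in\{\R,\C\}$. For the distance to uncontrollability of pairs over $\F$:
\begin{enumerate}
\item There is an eigenvalue test of size at most $2n^2$;
\item There is a spectral procedure of cost at most $4n^2$ that decides whether $\tau(A,B)\le\delta$ for every pair and every $\delta>0$.
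\end{enumerate}
\end{theorem}
\begin{proof}
Let $p$ be the level polynomial \eqref{eq:level}. Its coefficients are polynomials in the real coordinates of $(A,B,\delta)$.
\begin{enumerate}
\item For each fixed $y\in\R$, the affine map $p\mapsto\hat p(\cdot,y)$ sends $\mathcal P_n(\F)$ onto the real monic polynomials of degree $2n$. Indeed, the elements $(zw)^j$ and $(z+w)(zw)^j$ of $\mathcal T_n(\F)$, with $0\le j<n$, produce every degree less than $2n$.

The real monic polynomials with a nonreal multiple root have a squared quadratic factor, and so they form a semialgebraic set of codimension at least $2$. Letting $y$ vary, we see that the $p\in\mathcal P_n(\F)$ for which some $\hat p(\cdot,y)$, $y\in\R$, has a nonreal multiple root lie in a hypersurface. So do the $p$ for which $\hat p(\cdot,0)$ has a multiple root. By item 1 of Theorem~\ref{thm:universal}, the level polynomials do not all lie in the union of these two hypersurfaces. Hence, they avoid it for almost every $(A,B,\delta)$.

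Take $r=\hat p$ in Lemma~\ref{lem:resultant}. For almost every input, $R$ is not the zero polynomial, and every real root of $R$ comes from a real zero of $\hat p$. Conversely, a real zero of $\hat p$ yields a real root of $R$. By \eqref{eq:levelzero}, for almost every input, $\tau(A,B)\le\delta$ if and only if $R$ has a real root.

Let $N\le2n^2$ be the largest index such that the coefficient of $y^N$ in $R$ does not vanish identically as a function of the input. Divide $R$ by this coefficient, and let $H$ be $\iu$ times the companion matrix of the result. Then $H$ is an eigenvalue test.

\item Compute the square-free part $r$ of $\hat p$ by arithmetic and zero tests, so that $R\ne0$. One eigenvalue call of size $\deg R$, followed by zero tests, gives the distinct real roots $y_j$ of $R$. For each of them, compute the greatest common divisor $g_j$ of $r(\cdot,y_j)$ and $\partial_xr(\cdot,y_j)$, and find its roots by a call of size $\deg g_j$. Answer yes if and only if some $g_j$ has a real root. This is correct by \eqref{eq:levelzero} and Lemma~\ref{lem:resultant}.

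The degree of $g_j$ is the nullity at $y_j$ of the Sylvester matrix whose determinant is $R$. It is therefore at most the multiplicity of $y_j$ as a root of $R$. Hence, the total cost is at most $2\deg R\le4n^2$.\qedhere
\end{enumerate}
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The constructions above serve only to bound the optimal size, and we do not propose them as numerical methods.

\section{Conclusions}\label{sec:conc}

The distances to instability and to uncontrollability are given by similar formulae, but the smallest eigenvalue test has size exactly $2n$ for the first problem and size $\Theta(n^2)$ for the second. The difference comes from the medial axis: A single-input pair can have about $n^2/2$ nearest uncontrollable pairs that respond independently to perturbations, and a test must spend two eigenvalues on each of them. In particular, for complex data, the size $2n^2$ in Gu's method is within a factor $2+o(1)$ of our lower bound.

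We have not determined the optimal constant, which for complex pairs lies asymptotically between $1$ and $2$. By Theorem~\ref{thm:universal}, any nonnegative element of $\mathcal P_n(\C)$ with a larger finite zero set, on which $\mathcal T_n(\C)$ interpolates arbitrary real data, would raise the lower bound. Curves with many isolated real points are studied by \citet{BDIM}. Our argument also leaves open what happens for randomized procedures with a positive probability of error. Finally, Theorem~\ref{thm:principle} applies to every semialgebraic nearness problem, and it would be interesting to know whether it gives a superlinear bound for the distance to the nearest defective matrix.

\end{document}
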